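# The Entropy Gap of the Locality Dial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Localist language models place a group sparsity penalty on query and key weights. Its strength, the *locality dial*, is meant to move attention continuously between diffuse and concentrated. We ask which degrees of locality the dial can actually produce. We answer this for the global minimizers of the basic localist task, in which each of $p$ blocks must attend to itself through a head of dimension $d$, as $p\to\infty$ with $d$ at least a constant multiple of $\ln p$.

A whole range of entropies is skipped. Each block either attends uniformly or is recruited, and at every dial setting almost all recruited blocks lie at least
$$\min\{\tfrac12\ln p,\ \tfrac13 d\}-o(\ln p)$$
nats below the uniform entropy. Both constants are sharp. The limiting pointer fidelity jumps if and only if $\lim d/\ln p>3/2$. When $d$ is of order $\ln p$, there is an interval of dial settings on which only $p^{\gamma+o(1)}$ of the $p$ interchangeable blocks are recruited, with an explicit $0<\gamma<1$. These statements follow from exact limit formulas for the number, norm, entropy and fidelity of recruited blocks. Squaring the penalty removes the entropy gap.

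## 1. Introduction

Diederich (2025a,b) proposes to control the interpretability of a transformer by adding the penalty $\sum_i\alpha_i(\|W_{Q,i}\|_F+\|W_{K,i}\|_F)$ to its loss, where $i$ ranges over semantic blocks. Locality is measured by attention entropy and by pointer fidelity, the attention mass on the correct block. The penalty strength is presented as a continuous dial, and a separate procedure recruits new blocks.

The entropy and fidelity bounds in that work assume a logit margin. The margin, however, is produced by the same weights that the penalty shrinks. The bounds therefore leave open what entropy and fidelity a given dial setting yields, and whether every intermediate value is available.

We solve this problem for the simplest task that rewards locality, with one dial common to all blocks. We assume no margin, normalization, weight tying or symmetry of the solution. The findings are:

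- **An entropy gap.** Recruitment lowers the entropy of a typical block by at least $\min\{\frac12\ln p,\frac13d\}$, to leading order. The dial reaches every entropy below the gap.
- **A three-halves threshold.** For $d/\ln p\to w\le3/2$, fidelity falls continuously to zero as the dial is turned up. For $w>3/2$, it drops to zero from $(3w-2-\sqrt{w^2+4})/(4w)$.
- **Spontaneous recruitment.** The penalty alone can select a vanishing fraction of identical blocks. We determine the exponent of their number.
- **A continuous alternative.** With squared norms, the typical entropy passes through the whole range.

## 2. Background and Related Work

### 2.1 Penalties, Collapse and Capacity

The penalty is the group lasso of Yuan and Lin (2006). Penalizing the factors of a product induces a fractional power penalty on the product (Hoff, 2017), and such penalties give discontinuous estimators (Fan & Li, 2001). Some jump is therefore to be expected. Our contribution is its size and the structure on both sides of it.

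Our objective is an unconstrained features model with unsquared norms. With weight decay and dimension at least the number of classes, the minimizers of that model are simplices (Zhu et al., 2021). For unit vectors, the known descriptions cover:

- $p\le d+1$ (Lu & Steinerberger, 2022);
- $p\to\infty$ at fixed $d$ (Wang & Isola, 2020; Lu & Steinerberger, 2022);
- the zero-temperature limit and its optimal codes (Jiang et al., 2023; Alcala et al., 2026).

Fang et al. (2021) show that rare classes can collapse under imbalance. Our blocks are all equally frequent.

The function $\Phi$ below is, after rescaling, the retrieval threshold found by Lucibello and Mézard (2024) for random spherical patterns. We need a matching converse for arbitrary queries and keys. It uses positive definite kernels, as in the energy bounds of Cohn and Kumar (2007). Cohn and de Courcy-Ireland (2018) used that method to show that random lattices are asymptotically optimal for wide Gaussian potentials.

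Three other devices are borrowed. Passing to the sum of query and key is the change of variables of Minty (1962). Copying one block onto another is a form of the symmetrization of Zykov (1949). Tracing a second variation is standard for interaction energies (Balagué et al., 2013).

### 2.2 Limitations of Prior Analyses

The collapse results above do not cover a norm penalty with $d$ proportional to $\ln p$, and the random-pattern calculation does not optimize the patterns. Lavie et al. (2026) find a first-order transition for a softmax copy head as the sample size grows, using a Bayesian analysis with a symmetric ansatz and a fused query–key matrix. Diederich (2025c) measures entropy and fidelity against a locality parameter on text. We know of no earlier determination of these quantities, or of the number of active blocks, at the minimizers of a group-penalized head in logarithmic dimension.

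## 3. Mathematical Framework

### 3.1 Setup and Notation

There are $p$ equally frequent blocks, each a single position with a one-hot embedding. Thus $W_{Q,i},W_{K,i}\in\mathbb R^d$. For temperature $\tau$, put $q_i=W_{Q,i}/\sqrt\tau$ and $k_i=W_{K,i}/\sqrt\tau$. Attention, entropy and fidelity are
$$a_{ij}=\frac{e^{\langle q_i,k_j\rangle}}{\sum_l e^{\langle q_i,k_l\rangle}},\qquad H_i=-\sum_j a_{ij}\ln a_{ij},\qquad \Pi_i=a_{ii}.$$
If each block has $A$ positions sharing one embedding, block fidelity is unchanged and every entropy increases by $\ln A$.

The values are frozen one-hot block labels, so the cross-entropy of block $i$ is $\ell_i=-\ln a_{ii}$. With a common dial $\alpha>0$, the objective of Diederich (2025b) becomes, up to a constant,
$$L=\frac1p\sum_i e_i,\qquad e_i=\ell_i+\lambda(|q_i|+|k_i|),\qquad \lambda=\alpha p\sqrt\tau .$$
We write
$$n=\ln p,\qquad \kappa_p=\frac{2\lambda}{\sqrt n},\qquad g_i=1-\frac{\ell_i}{n},\qquad s_i=\frac{|q_i|+|k_i|}{2\sqrt n},\qquad r_i=\frac{|q_i+k_i|}{2\sqrt n}.$$
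Then $g_i\le1$, $r_i\le s_i$, and $e_i/n=1-g_i+\kappa_ps_i$.

Call block $i$ **recruited** if $q_i\ne0$. This is recruitment by the penalty itself, with no auxiliary algorithm. Let $\mathcal R$ be the set of recruited blocks and $m=|\mathcal R|$. Every other block has $H_i=\ell_i=n$.

### 3.2 The Limit Profile

For $0<w<\infty$ and $b\ge0$, define
$$\Phi_w(b)=\min_{0\le t<1}\Big\{b(1-t)-\frac w2\ln(1-t^2)\Big\}.$$
The minimizer $t(b)$ solves $b(1-t^2)=wt$ and is strictly increasing in $b$. For $w=\infty$, put $\Phi_\infty(b)=b$ and $t(b)=0$.

The function $\Phi=\Phi_w$ increases strictly from $0$ to $\infty$ and has derivative $1-t(b)$. It satisfies $\Phi(b)\le b$, strictly if $b>0$ and $w<\infty$. It is jointly continuous in $(w,b)$, including at $w=\infty$.

Let $s_*\ge1$ solve $\Phi(s_*^2)=1$. For $\kappa>0$, put
$$f(s)=\Phi(s^2)-\kappa s,\qquad \bar s=\min\{1/\kappa,s_*\},\qquad \nu=\max_{s\ge0}\big[\min\{1,\Phi(s^2)\}-\kappa s\big].$$
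Testing $s=0$ and $s=s_*$ gives $(1-\nu)/\kappa\le\bar s$.

*Lemma 1 (The Scalar Problem)*

Let $0<\kappa\le1$. Then $f$ has a unique maximizer $\sigma$ on $[\kappa,\bar s]$, and $\nu=\max\{0,f(\sigma)\}$. Moreover:

1. If $\sigma=\bar s$, then $\kappa\sigma+\nu=1$.
2. If $\sigma<\bar s$, then $\kappa\sigma+\nu<1$, $f'(\sigma)\le0$ and $t(\sigma^2)\ge1/2$.

**Proof.** Write $t=t(s^2)$, so that $f'(s)=2s(1-t)-\kappa$. For $s\ge\kappa$ this is positive while $t<1/2$. Once $t\ge1/2$, it equals $2\sqrt{wt(1-t)/(1+t)}-\kappa$ and is strictly decreasing. This proves uniqueness and the last two claims of part 2.

The function defining $\nu$ vanishes at $0$, agrees with $f$ on $[0,s_*]$, and decreases beyond $s_*$. It is nonpositive for $s\le\kappa$ and for $s\ge1/\kappa$. Hence $\nu=\max\{0,f(\sigma)\}$. It follows that $\kappa\sigma+\nu=\max\{\kappa\sigma,\Phi(\sigma^2)\}$, which gives the remaining claims. ∎

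For $0<\kappa\le1$, define the recruitment exponent, limiting entropy and limiting fidelity by
$$\boxed{\ \gamma=1+f(\sigma)-\nu,\qquad h=1-\nu-\frac{\kappa\sigma}{2},\qquad \pi=\Big(1-\frac{\kappa}{2\sigma(1-t(\sigma^2))}\Big)_+ .\ }$$
All three are continuous in $\kappa$, because the maximizer is unique. Since $f(\sigma)\ge f(1)>-1$, we have $0<\gamma\le1$.

## 4. Formal Assumptions and Conventions

All limits are taken along an arbitrary sequence $p\to\infty$.

*Assumption A (Global Optimality)*

The weights are any global minimizer of $L$. One exists because $L$ is continuous and coercive. Comparison with zero weights gives $L\le n$.

*Assumption B (Head Width)*

$d/\ln p\to w\in(0,\infty]$.

*Assumption C (Dial Setting)*

$\kappa_p\to\kappa\in(0,\infty)$.

A set of recruits is **thin** if its size is at most $mp^{-\eta}$ for some fixed $\eta>0$ and all large $p$. We write $y_i\approx y$ if, for every $\varepsilon>0$, the recruits with $|y_i-y|>\varepsilon$ form a thin set. In statements about all blocks or all recruits, error terms are uniform in the block.

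## 5. Main Recruitment Result

We use Mehler's formula (Mehler, 1866). Let $\psi_{\mathbf j}$, $\mathbf j\in\mathbb N^d$, be the orthonormal Hermite polynomials for the standard Gaussian measure, with $\psi_{\mathbf 0}=1$. For $0\le t<1$,
$$M_t(x,y):=(1-t^2)^{-d/2}\exp\Big(-\frac{t|x-y|^2}{2(1-t^2)}+\frac{t(|x|^2+|y|^2)}{2(1+t)}\Big)=\sum_{\mathbf j}t^{|\mathbf j|}\psi_{\mathbf j}(x)\psi_{\mathbf j}(y).$$
Consequently, for finitely many points $y_i$ and real weights $\omega_i$,
$$\sum_{i,j}\omega_i\omega_jM_t(y_i,y_j)\ \text{ is nondecreasing in }t\text{ and equals }\Big(\sum_i\omega_i\Big)^2\text{ at }t=0.\tag{1}$$

*Lemma 2 (Softmax Packing Inequality)*

For arbitrary queries and keys and any nonempty set $B$ of blocks,
$$\frac{\ln|B|}{n}\le1+\Phi_{d/n}\big(\operatorname{avg}_B r_i^2\big)-\operatorname{avg}_B g_i.\tag{2}$$
Under Assumption B, it follows that for fixed $C$ and $u$,
$$\#\{i:\ r_i\le C,\ \Phi(r_i^2)-g_i\le u\}\le p^{1+u+o(1)}.\tag{3}$$
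Both bounds remain true with $r_i$ replaced by $|\theta q_i+(k_i-v)/\theta|/(2\sqrt n)$, for any $\theta>0$ and $v\in\mathbb R^d$.

**Proof.** Put $z_i=(q_i+k_i)/2$. Since $\langle x,y\rangle\le|(x+y)/2|^2$,
$$a_{ij}a_{ji}=a_{ii}a_{jj}e^{-\langle q_i-q_j,k_i-k_j\rangle}\ge a_{ii}a_{jj}e^{-|z_i-z_j|^2}.$$
Fix $0<t<1$. Apply (1) on $B$ with $y_i=z_i\sqrt{(1-t^2)/t}$ and $\omega_i=\sqrt{a_{ii}}\,e^{-(1-t)|z_i|^2/2}$. This gives
$$(1-t^2)^{d/2}\Big(\sum_{i\in B}\omega_i\Big)^2\le\sum_{i,j\in B}\sqrt{a_{ii}a_{jj}}\,e^{-|z_i-z_j|^2/2}\le\sum_{i,j\in B}\frac{a_{ij}+a_{ji}}2\le|B|.$$
By the arithmetic–geometric mean inequality,
$$\Big(\sum_{i\in B}\omega_i\Big)^2\ge|B|^2\exp\big(-\operatorname{avg}_B\ell_i-(1-t)n\operatorname{avg}_Br_i^2\big).$$
Taking logarithms and optimizing over $t$ proves (2).

For (3), divide $[0,C^2]$ into $\lceil n\rceil$ equal intervals. Apply (2) to the counted blocks whose $r_i^2$ lies in each interval, and add the bounds. The last assertion holds because $(q_i,k_i)\mapsto(\theta q_i,(k_i-v)/\theta)$ preserves every $a_{ij}$. ∎

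*Lemma 3 (Copying, Scaling and Rotating a Block)*

Let $c_j=\sum_i a_{ij}$. Under Assumption A:

1. For every $j$, $\ e_j+c_j\le L+3$.
2. For every $i$, $\ H_i-\ell_i=\sum_j a_{ij}\langle q_i,k_i-k_j\rangle=\lambda|q_i|$.
3. With $D(q,k)=|q|^2|k|^2-\langle q,k\rangle^2-(d-1)\langle q,k\rangle$, we have $\sum_{i\ne j}a_{ij}D(q_i,k_j)\ge0$.

**Proof. Part 1.** Overwrite $(q_j,k_j)$ with $(q_i,k_i)$, where $i\ne j$. For $l\ne j$, the loss $\ell_l$ changes by $\ln(1+a_{li}-a_{lj})\le a_{li}-a_{lj}$. These changes total at most $c_i-c_j+1$. The new value of $e_j$ is at most $e_i+\ln2$. Minimality gives
$$e_j+c_j\le e_i+c_i+1+\ln2,$$
which also holds for $i=j$. Average over $i$, using $\sum_ic_i=p$.

**Part 2.** The first equality follows from the definition of $a_{ij}$. For the second, replace $q_i$ by $uq_i$ and differentiate $L$ at $u=1$.

**Part 3.** Apply a rotation $U$ to both $q_i$ and $k_i$. This preserves the penalty and $\langle q_i,k_i\rangle$. By minimality and $\ln(1+x)\le x$,
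$$\sum_{j\ne i}a_{ij}\big(e^{\langle Uq_i-q_i,k_j\rangle}-1\big)+\sum_{j\ne i}a_{ji}\big(e^{\langle q_j,Uk_i-k_i\rangle}-1\big)\ge0,$$
with equality at $U=I$. The second derivative along $U=e^{uA}$ at $u=0$ is therefore nonnegative. Sum over the $\binom d2$ generators $A$ of coordinate-plane rotations, using
$$\sum_A\langle Aq,k\rangle^2=|q|^2|k|^2-\langle q,k\rangle^2,\qquad \sum_AA^2=-(d-1)I.$$
We obtain $\sum_{j\ne i}[a_{ij}D(q_i,k_j)+a_{ji}D(q_j,k_i)]\ge0$. Now sum over $i$. ∎

### Theorem 1 (Number and State of the Recruited Blocks)

Under Assumptions A–C:

1. If $\kappa>1$, all queries and keys vanish for large $p$.
2. If $\kappa<1$, then $m=p^{\gamma+o(1)}$ and $L=(1-\nu+o(1))n$. If also $\nu>0$, then $m=p$ for large $p$.
3. If $\kappa\le1$, the recruits satisfy
$$\frac{|q_i|}{\sqrt n}\approx\sigma,\qquad \frac{|q_i-k_i|}{\sqrt n}\approx0,\qquad g_i\approx\kappa\sigma+\nu,\qquad \frac{H_i}{n}\approx h.$$

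**Proof.**

**Step 1: A trial configuration.** Let $d'=\min\{d,\lfloor n^2\rfloor\}$, so that $(d'-3)/n\to w$. Let $u_i$ be independent uniform unit vectors in $\mathbb R^{d'}\subseteq\mathbb R^d$. The density of $\langle u_1,u_2\rangle$ is at most $\sqrt{d'}(1-y^2)^{(d'-3)/2}$. Bounding the integrand by its maximum gives, for fixed $s$,
$$\mathbb E\,p^{-s^2(1-\langle u_1,u_2\rangle)}\le p^{-\Phi(s^2)+o(1)}.$$

Fix $0<\beta\le1$. Give $\lceil p^\beta\rceil$ blocks the weights $q_i=k_i=s\sqrt n\,u_i$, and set the rest to zero. By Jensen's inequality, each chosen block has expected loss at most
$$\ln\big(1+p^{1-s^2}+p^{\beta-\Phi(s^2)+o(1)}\big).$$
The minimizer does at least as well as this random configuration, so
$$\sum_i(n-e_i)\ge\lceil p^\beta\rceil\,n\,\big[\min\{1,\ s^2,\ 1-\beta+\Phi(s^2)\}-\kappa s-o(1)\big].\tag{4}$$

Taking $\beta=1$ and the best $s$ gives $L\le(1-\nu+o(1))n$. By Lemma 3(1), every $e_i$ obeys the same bound. Hence the $s_i$ are uniformly bounded, and
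$$g_i\ge\kappa s_i+\nu-o(1)\qquad\text{for every block.}\tag{5}$$

If $\nu>0$, then (5) forces $m=p$, since unrecruited blocks have $g_i=0$. Suppose instead that $\nu=0$ and $\kappa<1$. For any $0<\beta<\gamma$, the bracket in (4) has a positive limit for some $s\in(\kappa,1/\kappa)$ near $\sigma$. The left side of (4) is at most $nm$, because $e_i\ge n$ outside $\mathcal R$. In both cases,
$$m\ge p^{\gamma-o(1)}\qquad(\kappa<1).\tag{6}$$

**Step 2: The mean key is small.** Let $\bar k=p^{-1}\sum_i k_i$ and $\tilde r_i=|q_i+k_i-\bar k|/(2\sqrt n)$. Fix $\varepsilon>0$. By (3) with $u=-\varepsilon$, all but $o(p)$ blocks satisfy
$$g_i\le\min\{1,\Phi(\tilde r_i^2)\}+\varepsilon\le\kappa\tilde r_i+\nu+\varepsilon.$$
For these blocks, (5) gives $s_i\le\tilde r_i+O(\varepsilon)$. By the triangle inequality, $|k_i|\le|k_i-\bar k|+O(\varepsilon)\sqrt n$. All keys have norm $O(\sqrt n)$, so
$$|\bar k|^2=\frac1p\sum_i\big(|k_i|^2-|k_i-\bar k|^2\big)\le O(\varepsilon)n+o(n).$$
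Thus $|\bar k|=o(\sqrt n)$.

**Step 3: The range of norms.** Jensen's inequality gives
$$ng_i\le\langle q_i,k_i-\bar k\rangle=\langle q_i,k_i\rangle+o(n)\le ns_i^2+o(n).\tag{7}$$
Setting $q_i$ to zero cannot lower $L$, so $ng_i\ge\lambda|q_i|$. For a recruit this forces $|k_i-\bar k|\ge\lambda$, and hence $s_i\ge\kappa/4-o(1)$.

By (5) and (7), $s_i^2\ge\kappa s_i-o(1)$, and we may now divide by $s_i$. Also, (5) and $g_i\le1$ give $s_i\le(1-\nu)/\kappa+o(1)$. Therefore
$$\kappa-o(1)\le s_i\le\bar s+o(1)\qquad\text{for every recruit.}\tag{8}$$

If $\kappa>1$, this range is empty. All queries then vanish, and by minimality so do all keys. This proves part 1.

If $\kappa=1$, then $\sigma=1$ and $\nu=0$. Every recruit has $s_i\to1$ by (8) and $g_i\to1$ by (5). By (7),
$$|q_i-k_i|^2\le4ns_i^2-4\langle q_i,k_i\rangle=o(n).$$
This gives the first three limits of part 3 for $\kappa=1$, with no exceptional recruits.

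**Step 4: Counting.** Let $\kappa<1$. By (5) and (8), every recruit satisfies
$$\Phi(r_i^2)-g_i\ \le\ \Phi(s_i^2)-g_i\ \le\ f(s_i)-\nu+o(1)\ \le\ \gamma-1+o(1).\tag{9}$$
Hence (3) gives $m\le p^{\gamma+o(1)}$, matching (6).

By (3) and (6), the recruits for which the left side of (9) is at most $\gamma-1-\varepsilon$ form a thin set. For all other recruits, each inequality in (9) is tight to within $\varepsilon+o(1)$. The third inequality and the uniqueness of $\sigma$ give $s_i\approx\sigma$. The second then gives $g_i\approx\kappa\sigma+\nu$, and the first gives $r_i\approx\sigma$.

In particular $e_i/n\approx1-\nu$. Since $e_i\ge0$ always and $e_i\ge n$ outside $\mathcal R$, we get $L\ge(1-\nu-o(1))n$. This completes part 2.

**Step 5: Queries match keys.** Still with $\kappa<1$, fix $\theta>1$ and put $r_i'=|\theta q_i+k_i/\theta|/(2\sqrt n)$. By (3), (6) and Step 4, outside a thin set,
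$$\Phi(r_i'^2)\ge\gamma-1+g_i-\varepsilon\ge\Phi(\sigma^2)-2\varepsilon.$$
So for any $\delta>0$, outside a thin set,
$$\theta|q_i|+|k_i|/\theta\ge|q_i|+|k_i|-\delta\sqrt n.$$
This rearranges to $|k_i|\le\theta|q_i|+\delta\theta\sqrt n/(\theta-1)$. Using $1/\theta$ in place of $\theta$ exchanges the roles of $q_i$ and $k_i$.

Take $\theta$ close to $1$ and then $\delta$ small. Together with $s_i\approx\sigma$, this shows $|q_i|/\sqrt n\approx\sigma$ and $|k_i|/\sqrt n\approx\sigma$. Since $r_i\approx\sigma$, the parallelogram law gives $|q_i-k_i|/\sqrt n\approx0$.

Finally, for all $\kappa\le1$, Lemma 3(2) yields
$$\frac{H_i}{n}=1-g_i+\frac{\kappa_p|q_i|}{2\sqrt n}\approx h.\qquad∎$$

## 6. Exact Fidelity and the Entropy Gap

Theorem 1 determines $\ln\Pi_i$ only up to $o(\ln p)$, which cannot distinguish fidelity $0.01$ from $0.99$. To find the constant, we locate the attention that misses its target. It falls on keys whose normalized overlap with the query is $t(\sigma^2)$.

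### Theorem 2 (Exact Pointer Fidelity)

Under Assumptions A–C:

1. If $\kappa\le1$ and $m\ge1$, the mean fidelity of the recruits is at least $\pi-o(1)$.
2. If $\kappa<1$, then for every $\varepsilon>0$, all but $o(m)$ recruits have $|\Pi_i-\pi|\le\varepsilon$.

**Proof.** Write $t=t(\sigma^2)$ and $x_{ij}=\langle q_i,k_j\rangle/n$. The $x_{ij}$ are uniformly bounded, and $x_{ii}\approx\sigma^2$.

Lemma 3(1) and $L\le n$ have two consequences. First, an unrecruited block has $|k_j|\le3/\lambda$. Second, every column sum is at most $n+3$, so the rows and columns indexed by a thin set carry total attention $o(m)$.

By Lemma 3(2) and Theorem 1,
$$\sum_{j\ne i}a_{ij}(x_{ii}-x_{ij})\approx\kappa\sigma/2.\tag{10}$$

**Step 1: The mean overlap is at most $t$.** Define
$$(T,X,Y)=\frac1m\sum_{i\in\mathcal R}\sum_{j\ne i}a_{ij}\,(1,\ x_{ij},\ x_{ij}^2).$$
The mean fidelity is $1-T$. Averaging (10) gives $\sigma^2T-X=\kappa\sigma/2+o(1)$. As $|X|=O(T)$, the quantity $T$ is bounded away from zero.

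Outside a thin set, all queries and keys have norm at most $(\sigma+\varepsilon)\sqrt n$. Rows outside $\mathcal R$ contribute nothing to Lemma 3(3). Dividing that inequality by $mn^2$ therefore gives
$$Y+\frac{d-1}{n}X\le\sigma^4T+o(1).$$
Put $\xi=X/(\sigma^2T)$. Since $Y\ge X^2/T$,
$$\xi^2+\frac{d-1}{n\sigma^2}\,\xi\le1+o(1).$$
For finite $w$, the positive root of $\xi^2+w\xi/\sigma^2=1$ is $t$. For $w=\infty$, the inequality forces $\xi\le o(1)$. In both cases $\xi\le t+o(1)$. Hence
$$\kappa\sigma/2\ge T\sigma^2(1-t)-o(1),$$
which proves part 1.

**Step 2: Smaller overlaps receive no attention.** Let $\kappa<1$. If $\sigma<\bar s$, Lemma 1 gives $\pi=0$ and $\ell_i/n\approx1-\kappa\sigma-\nu>0$, so part 2 holds.

Assume from now on that $\sigma=\bar s$, so that $\ell_i/n\approx0$. We claim that for every $\varepsilon>0$,
$$\sum_{i\in\mathcal R}\ \sum_{j:\ x_{ij}<\sigma^2(t-2\varepsilon)}a_{ij}=o(m).\tag{11}$$

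We always have $a_{ij}\le p^{x_{ij}-x_{ii}}$. If $w=\infty$, then $\sigma=1$ and $t=0$. Outside a thin set of rows, the inner sum in (11) is then at most $p^{1-2\varepsilon-x_{ii}}\le p^{-\varepsilon}$, as required.

Now let $w<\infty$, so that $\sigma=\bar s>1$. Unrecruited keys receive at most $p^{1-x_{ii}+o(1)}$ from row $i$. This is $o(1)$ outside a thin set of rows, so only recruited keys matter.

For small $\eta>0$, let $G$ be the set of recruits with
$$|q_i-k_i|\le\eta\sqrt n,\qquad \big||k_i|-\sigma\sqrt n\big|\le\eta\sqrt n,\qquad \ell_i\le\eta n.$$
Its complement in $\mathcal R$ is thin. Put $u_i=k_i/|k_i|$ and $\rho_{ij}=\langle u_i,u_j\rangle$. For $i,j\in G$,
$$x_{ij}=\sigma^2\rho_{ij}+O(\eta),\qquad a_{ij}=p^{-\sigma^2(1-\rho_{ij})+O(\eta)}.$$
Let $S(b)=\sum_{i,j\in G}p^{-b(1-\rho_{ij})}$. Attention rows sum to one, so $S(\sigma^2)\le mp^{O(\eta)}$.

If $t'$ is the minimizer in the definition of $\Phi_{d/n}(b)$, direct substitution shows that
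$$p^{\Phi_{d/n}(b)}S(b)=\sum_{i,j\in G}M_{t'}(\sqrt d\,u_i,\sqrt d\,u_j).$$
By (1), this is nondecreasing in $b$.

Choose $0<\delta<\sigma^2$ so small that $\Phi(\sigma^2)-\Phi(\sigma^2-\delta)\le\delta(1-t+\varepsilon/2)$. Then
$$\sum_{\substack{i,j\in G\\ \rho_{ij}\le t-\varepsilon}}a_{ij}\le p^{-\delta(1-t+\varepsilon)+O(\eta)}S(\sigma^2-\delta)\le m\,p^{-\delta\varepsilon/2+O(\eta)+o(1)}.$$
For $\eta$ small enough, this is $o(m)$, and the sum includes every pair of $G\times G$ counted in (11). This proves (11).

**Step 3: Concentration.** By (10), (11) and Markov's inequality, all but $o(m)$ recruits satisfy
$$\kappa\sigma/2\le(1-\Pi_i)\sigma^2(1-t)+O(\varepsilon).$$
Hence $\Pi_i\le\pi+O(\varepsilon)$ for these recruits. Since $\varepsilon$ is arbitrary, the mean of $(\Pi_i-\pi)_+$ over $\mathcal R$ tends to zero. By part 1, so does the mean of $|\Pi_i-\pi|$. ∎

We can now answer the opening question. The dial may depend on $p$ in any way, so fine tuning near a transition is included.

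### Theorem 3 (The Range of the Locality Dial)

Suppose Assumptions A and B hold, with arbitrary positive dial settings. Put
$$\Delta=\min\Big\{\frac12,\frac w3\Big\},\qquad \pi_0=\Big(\frac{3w-2-\sqrt{w^2+4}}{4w}\Big)_+,$$
with $\pi_0=1/2$ when $w=\infty$.

1. Every unrecruited block has $H_i=\ln p$. For every $\varepsilon>0$, all but $o(m)$ recruits have $H_i\le(1-\Delta+\varepsilon)\ln p$.
2. If $\liminf\kappa_p>0$ and $m\ge1$, the mean fidelity of the recruits is at least $\pi_0-o(1)$.
3. Both bounds are sharp. As $\kappa$ ranges over $(0,1)$, the limit $h$ takes every value in $(0,1-\Delta)$ and the limit $\pi$ takes every value in $(\pi_0,1)$.

Moreover, $\pi\to\pi_0$ as $\kappa\uparrow1$, and $\pi_0>0$ if and only if $w>3/2$.

**Proof.**

**Step 1: Bounds on the profile.** Let $0<\kappa\le1$ and $t=t(\sigma^2)$. If $\sigma=\bar s$, Lemma 1 gives $1-h=\nu+\kappa\sigma/2\ge1/2$. Otherwise it gives $\kappa\ge2\sigma(1-t)$ and $t\ge1/2$, so
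$$1-h\ge\sigma^2(1-t)=\frac{wt}{1+t}\ge\frac w3.$$
Thus $h\le1-\Delta$.

At $\kappa=1$ we have $\sigma=1$ and, for finite $w$, $t(1)=(\sqrt{w^2+4}-w)/2$. Substitution gives $\pi=\pi_0$. This is positive exactly when $t(1)<1/2$, that is, when $w>3/2$.

In that case, for any $\kappa\le1$, we have $f'>0$ on $[\kappa,1]$, so $\sigma\ge1$. The function $b(1-t(b))$ is increasing and $\kappa\sigma\le1$. Therefore
$$\frac{\kappa\sigma}{2\sigma^2(1-t(\sigma^2))}\le\frac1{2(1-t(1))}.$$
Thus $\pi\ge\pi_0$. For $w\le3/2$ this bound is trivial.

**Step 2: Arbitrary dials.** It suffices to prove parts 1 and 2 along subsequences on which $\kappa_p\to\kappa\in[0,\infty]$.

- For $0<\kappa<\infty$, apply Theorems 1 and 2 and Step 1.
- For $\kappa=\infty$ there are no recruits. Zero weights are optimal at $\kappa_p=2$ for large $p$, hence uniquely optimal at any larger dial.
- For $\kappa=0$, use that $\min L$ is nondecreasing in $\lambda$. Theorem 1 gives $\limsup L/n\le\kappa's_*$ for every $\kappa'\in(0,1)$. By Lemma 3, $H_i\le e_i\le L+3=o(n)$ for every block.

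**Step 3: Sharpness.** As $\kappa\downarrow0$, we have $\nu\to1$ and $\sigma\to s_*$, so $h\to0$ and $\pi\to1$. At $\kappa=1$, we have $h=1/2$ and $\pi=\pi_0$.

If $w<3/2$, take $\kappa^2=2w/3$. Then $t(\kappa^2)=1/2$ and $f'(\kappa)=0$, so $\sigma=\kappa$, $\nu=0$ and $h=1-w/3$. Continuity in $\kappa$ finishes the proof. ∎

## 7. Hierarchical Recruitment

Diederich (2025b) proposes routing inputs to specialists when one model is insufficient. Consider $K$ heads of dimension $d$, each with its own penalized queries and keys for all $p$ blocks. Each block is routed to one head and incurs that head's loss. Routing and weights are optimized jointly.

*Corollary 1 (Polynomially Many Specialists)*

Suppose Assumptions B and C hold with $\kappa<1$ and $\gamma<1$. If $K\le p^{1-\gamma-\varepsilon}$ for a fixed $\varepsilon>0$, every global minimizer recruits $Kp^{\gamma+o(1)}=o(p)$ blocks in total.

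**Proof.** At a minimizer, a block's query vanishes in every head to which it is not routed. The objective therefore equals $n-\sum_{a=1}^K(n-L_a)$, where $L_a$ is the single-head objective at the weights of head $a$.

By Theorem 1, a single-head minimizer has $Km\le p$ for large $p$. We can thus relabel $K$ copies of it so that their recruited sets are disjoint. This minimizes all $L_a$ at once, so every head of a global minimizer is a single-head minimizer. Their recruited sets are disjoint, and Theorem 1 applies to any choice of minimizers, so the counts add. ∎

## 8. The Locality Dial: Practical Consequences

### 8.1 Locality Regimes

Let $\kappa_c=\max_{0<s\le s_*}\Phi(s^2)/s$. Then $\kappa_c<1$ for finite $w$, and $\kappa_c=1$ for $w=\infty$. Theorem 1 gives three regimes.

- **Full recruitment, $\kappa<\kappa_c$.** Here $\nu>0$ and every block is recruited.
- **Sparse recruitment, $\kappa_c<\kappa<1$.** Here $f(\sigma)<0$, so $0<\gamma<1$. As $\kappa\uparrow1$, the exponent tends to $\Phi(1)>0$.
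- **No recruitment, $\kappa>1$.** Attention is uniform.

A large common penalty therefore removes locality altogether. For wide heads ($w=\infty$), the formulas reduce to $h=\kappa/2$ and $\pi=1-\kappa/2$ for $\kappa<1$. The dial then covers exactly half of each scale.

For $d\sim2\ln p$, we have $\kappa_c\approx0.837$ and the following limits.

| Dial $\kappa$ | Recruited blocks | Entropy of recruits $/\ln p$ | Fidelity of recruits |
|---|---|---|---|
| $1/2$ | $p$ | $0.299$ | $0.564$ |
| $\sqrt3/2$ | $p^{0.954}$ | $1/2$ | $1/4$ |
| $\uparrow1$ | $p^{0.774}$ | $1/2$ | $0.146$ |
| $>1$ | none | – | – |

### 8.2 A Dial Without a Gap

*Theorem 4 (Squared Norms Reach Every Entropy)*

Replace $e_i$ by $\ell_i+\frac\mu2(|q_i|^2+|k_i|^2)$ for a fixed $\mu\in(0,1)$, and put
$$\nu_2(\mu)=\max_{0\le b\le s_*^2}\,[\Phi(b)-\mu b].$$
Under Assumptions A and B, all but $o(p)$ blocks have $H_i=(1-\nu_2(\mu)+o(1))\ln p$. The coefficient $1-\nu_2(\mu)$ is continuous and takes every value in $(0,1)$.

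**Proof.** The trial configuration of Theorem 1 with $\beta=1$ gives $L\le(1-\nu_2+o(1))n$. The proof of Lemma 3(1) is unchanged, so $e_i\le L+3$ for every $i$. Thus all norms are $O(\sqrt n)$. By Markov's inequality applied to $L+3-e_i$, all but $o(p)$ blocks have $e_i=L+o(n)$.

Apply (2) to all blocks, using $g_i\le1$ and the identity $\frac12(|q_i|^2+|k_i|^2)=nr_i^2+\frac14|q_i-k_i|^2$. This gives
$$L\ge(1-\nu_2-o(1))n+\frac{\mu}{4p}\sum_i|q_i-k_i|^2.$$
Hence $L=(1-\nu_2+o(1))n$, and $|q_i-k_i|=o(\sqrt n)$ for all but $o(p)$ blocks.

Scaling $q_i$ as in Lemma 3(2) yields
$$H_i=\ell_i+\mu|q_i|^2=e_i+\tfrac\mu2(|q_i|^2-|k_i|^2),$$
which proves the entropy formula. Finally, $\nu_2$ is continuous on $[0,1]$, with $\nu_2(0)=1$ and $\nu_2(1)=0$. ∎

## 9. Conclusion

For the block-pointer task, we have determined the asymptotic range of the locality dial:

- **Entropy** has a sharp gap of $\min\{\frac12\ln p,\frac13d\}$ nats, to leading order.
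- **Fidelity** jumps exactly when $\lim d/\ln p>3/2$.
- **Recruitment** selects $p^{\gamma+o(1)}$ blocks, with $\gamma<1$ on a whole interval of dial settings when $d$ is of order $\ln p$.
- **Squared norms** give a continuous entropy dial on the same task.

The results concern global minimizers, equally frequent blocks and a common dial, and they come without convergence rates. Open problems include (1) unequal frequencies and block-specific dials, (2) the number of recruits at $\kappa=1$, and (3) whether the same gap holds for the states reached by gradient descent or by greedy recruitment.

## References

Alcala, J., Andreeva, R., Kobzar, V. A., Mixon, D. G., Na, S., Sule, S., & Xie, Y. (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.

Balagué, D., Carrillo, J. A., Laurent, T., & Raoul, G. (2013). Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209.

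Cohn, H., & de Courcy-Ireland, M. (2018). The Gaussian core model in high dimensions. *Duke Math. J.* 167.

Cohn, H., & Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20.

Diederich, J. (2025a). Localist LLMs: A mathematical framework for dynamic locality control. arXiv:2510.09338.

Diederich, J. (2025b). Localist LLMs with recruitment learning. arXiv:2510.17358.

Diederich, J. (2025c). AILA: First experiments with localist language models. arXiv:2511.03559.

Fan, J., & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Fang, C., He, H., Long, Q., & Su, W. J. (2021). Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS* 118.

Hoff, P. D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.* 115.

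Jiang, J., Zhou, J., Wang, P., Qu, Q., Mixon, D., You, C., & Zhu, Z. (2023). Generalized neural collapse for a large number of classes. arXiv:2310.05351.

Lavie, I., Fischer, K., Lekov, A., Van Maele, F., Ringel, Z., & Helias, M. (2026). Phase transitions in attention: A Bayesian theory of copy head emergence. arXiv:2606.12058.

Lu, J., & Steinerberger, S. (2022). Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.* 59.

Lucibello, C., & Mézard, M. (2024). The exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132. arXiv:2304.14964.

Mehler, F. G. (1866). Ueber die Entwicklung einer Function von beliebig vielen Variablen nach Laplaceschen Functionen höherer Ordnung. *J. Reine Angew. Math.* 66.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Wang, T., & Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.

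Yuan, M., & Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68.

Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., & Qu, Q. (2021). A geometric analysis of neural collapse with unconstrained features. *NeurIPS*.

Zykov, A. A. (1949). On some properties of linear complexes. *Mat. Sbornik* 24.
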